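# Nonlinear Lipschitz codes on the sphere need $d^{3/2}$ neurons for gauge-robust kernel alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

How many neurons does a code need before rotating its stimuli stops affecting a similarity analysis? Pashakhanloo and Zavatone-Veth showed that such rotations, or gauge transformations, preserve function but can change the representational similarity matrix (RSM). Here, we answer this question for centered kernel alignment (CKA), for stimuli on the unit sphere in $\mathbb R^d$ probed along the $2d$ cardinal directions. Consider any Lipschitz code whose distance from the affine codes is at least a fixed fraction of its Lipschitz constant. If it has $n\le cd^2$ neurons, then two of its gauges have CKA at most $1/(1+cd^3/n^2)$, where $c>0$ depends only on that fraction. Quadratic codes match this bound, up to the constant, for $2d\le n\le cd^2$. ReLU autoencoders with hemispherical receptive fields attain the threshold $d^{3/2}$ on all mean-zero probe sets at once. When $d\ll n\ll d^{3/2}$, every entry of their RSM is asymptotically gauge-invariant, yet the CKA between two of their gauges tends to zero.

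## 1 Introduction

A population that encodes an isotropic variable has no preferred orientation. If all of its receptive fields are rotated together, it remains equally useful for every task that respects the symmetry. One might hope that a similarity analysis would report the two populations as alike.

Pashakhanloo & Zavatone-Veth (2026) showed that it need not. The RSM is unchanged by all such gauge transformations only if the code is orthogonally equivariant. For four ReLU neurons on a ring, they found two gauges with CKA $\sqrt{2/3}$. With $n$ evenly spaced neurons, they found that RSM entries vary across gauges by $O(n^{-2})$. In higher dimensions they introduced a family of reflection-symmetric autoencoders. They also stated the expectation that suppressing RSM variability takes a number of neurons exponential in the dimension.

How severe can this confound be, and how far can a well-designed code reduce it? Linear codes can avoid it entirely, so the question concerns codes that are substantially nonlinear. A lower bound must then cover every arrangement of receptive fields, and preferably every architecture.

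We show that, for nonlinear Lipschitz codes on the sphere, the answer is governed by the ratio $n/d^{3/2}$. When it is small, every such code has two gauges that CKA, evaluated on the cardinal probes, reports as nearly unrelated. When it is large, there are reflection-symmetric autoencoders for which CKA reports all gauges as nearly identical. For that family, the required population is therefore polynomial in $d$. It is nonetheless much larger than the population needed to stabilize the individual entries of the RSM.

## 2 Vanishing alignment in a toy model

The reflection-symmetric codes of Pashakhanloo & Zavatone-Veth (2026, §6) have $n=2N$ neurons:

$$h_U(x)=\big(\mathrm{ReLU}(Ux),\,\mathrm{ReLU}(-Ux)\big),\qquad U\in\mathbb R^{N\times d},\quad U^\top U=I_d .$$

A tied linear readout recovers $x$ exactly. After a fixed orthogonal change of neural coordinates,

$$h_U(x)=\tfrac1{\sqrt2}\,(Ux,\ |Ux|), \tag{1}$$

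where $|\cdot|$ acts entrywise. The probes are the cardinal stimuli $\pm e_1,\dots,\pm e_d$.

Take $d\ge4$ to be a power of two and $U=\mathrm{diag}(H,H)$, where $H$ is an orthogonal Hadamard matrix of size $d/2$. Then $|Ue_j|$ depends only on which half of the coordinates contains $j$. Label the probes by $\zeta_p=\pm1$ according to their half. The centered RSM is

$$K(p,q)=\tfrac12\big(p^\top q+\tfrac12\zeta_p\zeta_q\big).$$

Now change the gauge by a signed permutation of determinant one, chosen so that the new labels $\zeta'$ are orthogonal to $\zeta$. The kernels $p^\top q$, $\zeta_p\zeta_q$ and $\zeta'_p\zeta'_q$ are mutually orthogonal, with mean squares $1/d$, $1$ and $1$. Hence

$$\mathrm{CKA}=\frac{1/d}{1/d+1/4}=\frac4{d+4}.$$

The gauge has split the probes into two clusters. This creates one large RSM eigenvalue, which dominates CKA. We will show that every nonlinear Lipschitz code with too few neurons has a gauge of this kind.

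## 3 Formalizing robustness to the choice of gauge

Throughout, $d\ge4$ and $\mathbb S$ is the unit sphere in $\mathbb R^d$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Worst-case alignment

A code is a map $h:\mathbb S\to\mathbb R^n$. A gauge $g\in SO(d)$ acts by $(g\cdot h)(x)=h(g^{-1}x)$. For a probe distribution $\nu$ on $\mathbb S$, the centered RSM is

$$K_h(x,y)=(h(x)-\mathbb E_\nu h)^\top(h(y)-\mathbb E_\nu h).$$

Writing $\langle\cdot,\cdot\rangle_\nu$ for the inner product of $L^2(\nu\times\nu)$, linear CKA (Kornblith et al., 2019) is

$$\mathrm{CKA}_\nu(h,h')=\frac{\langle K_h,K_{h'}\rangle_\nu}{\|K_h\|_\nu\|K_{h'}\|_\nu}.$$

We set it to zero if either kernel vanishes. We study the worst-case alignment and, for comparison, the entrywise variability:

$$\mathcal A_\nu(h)=\inf_{g,g'}\mathrm{CKA}_\nu(g\cdot h,\,g'\cdot h),\qquad 
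\Delta(h)=\sup_{g,x,y}\big|h(gx)^\top h(gy)-h(x)^\top h(y)\big|.$$

The subscript $\square$ denotes the uniform distribution on the cardinal probes.

### 3.2 Nonlinearity

For $x$ uniform on $\mathbb S$, let

$$\sigma(h)^2=\min_{b,B}\ \mathbb E\|h(x)-b-Bx\|^2$$

be the variance that no affine code explains. We call $h$ **$\alpha$-nonlinear** if, for some $L>0$,

$$\|h(x)-h(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathbb S,\qquad\text{and}\qquad \sigma(h)\ge\alpha L .$$

This definition places no restriction on depth, activation function or weights.

Every $h_U$ is $\frac14$-nonlinear. By (1), it is 1-Lipschitz. Since $|Ux|$ is even, its best affine approximation is its mean, so $\sigma^2=\frac12\big(1-d(\mathbb E|x_1|)^2\big)$. A standard Gaussian $X\in\mathbb R^d$ has $(\mathbb E\|X\|)^2\ge d-1$ and $\mathbb E\|X\|\,\mathbb E|x_1|=\sqrt{2/\pi}$. Thus $\sigma^2\ge\frac12(1-\frac8{3\pi})>\frac1{16}$.

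## 4 Nonlinear Lipschitz codes are gauge-dependent below $d^{3/2}$ neurons

**Theorem 1.** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that every $\alpha$-nonlinear code with $n\le c_\alpha d^2$ neurons satisfies*

$$\mathcal A_\square(h)\le\frac1{1+c_\alpha d^3/n^2}.$$

*Moreover, there is a gauge whose mean $\mathrm{CKA}_\square$ with a uniformly random gauge is at most the square root of this bound.*

The proof rests on a geometric lemma, proved in Appendix B. We write $\operatorname{osc}$ for maximum minus minimum.

**Lemma 1.** *Let $0<\beta\le1$, and let $\phi:\mathbb R^d\to\mathbb R^n$ be 1-Lipschitz and positively homogeneous of degree one. Suppose that, for standard Gaussian $X$,*

$$\mathbb E\phi(X)=0,\qquad \mathbb E\phi(X)X^\top=0,\qquad \mathbb E\|\phi(X)\|^2\ge\beta d .$$

*There is $\delta\in(0,1)$, depending only on $\beta$, such that if $d\ge1/\delta$, then some unit vector $v\in\mathbb R^n$ satisfies*

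$$\operatorname*{osc}_{x\in\mathbb S\cap F^\perp}v^\top\phi(x)\ \ge\ \tfrac13\beta^{3/2}\sqrt{d/n}$$

*for every subspace $F\subset\mathbb R^d$ of dimension at most $\delta d$.*

The same $v$ works for every $F$. This lets us choose many mutually orthogonal stimuli that the code separates along a single neural direction.

### 4.1 Some gauge creates a large eigenvalue

Rescale $h$ so that $L=1$, and let $r(x)=h(x)-b-Bx$ be its least-squares residual. For a unit vector $v$, the Poincaré inequality on the sphere gives

$$\|B^\top v\|^2/d\le\operatorname{Var}(v^\top h)\le1/(d-1).$$

Hence $\|B\|_{\rm op}\le\sqrt2$. The residual is therefore 3-Lipschitz. It has mean zero, so it is bounded by 6. It follows that $\phi(X)=\frac19\|X\|\,r(X/\|X\|)$ is 1-Lipschitz. Since $r$ is orthogonal to affine functions, $\phi$ satisfies the hypotheses of Lemma 1 with $\beta=\alpha^2/81$. We may assume $d\ge4/\delta$, because $1\le n\le c_\alpha d^2$ and we may shrink $c_\alpha$.

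Take $v$ from the lemma, and put $f=v^\top r$ and $k=\lfloor\delta d/2\rfloor$. Choose unit vectors $x_1,\dots,x_k$ in turn, each maximizing $f$ subject to orthogonality to its predecessors. Then choose unit vectors $y_1,\dots,y_k$ in turn, each minimizing $f$ subject to orthogonality to all vectors chosen earlier.

Let $M$ be the maximum of $f$ over unit vectors orthogonal to all the $x_i$. By construction and by Lemma 1,

$$f(x_i)\ge M,\qquad f(y_j)\le M-3\beta^{3/2}\sqrt{d/n}.$$

Since $2k<d$, we can complete these vectors to a positively oriented orthonormal basis. Let $g^{-1}$ have this basis as its columns.

Let $Y\in\mathbb R^{n\times2d}$ hold the centered responses of $g\cdot h$ to the cardinal probes, and let $K=Y^\top Y$. Define a unit vector $\zeta\in\mathbb R^{2d}$ with entries $(2k)^{-1/2}$ at the probes mapped to the $x_i$, $-(2k)^{-1/2}$ at those mapped to the $y_j$, and zero elsewhere. Its entries sum to zero, so centering does not affect $Y\zeta$. Also, $(\sum_i x_i-\sum_j y_j)/\sqrt{2k}$ is a unit vector. Therefore

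$$v^\top Y\zeta\ \ge\ 3\beta^{3/2}\sqrt{\frac{kd}{2n}}-\|B\|_{\rm op}.$$

If $c_\alpha$ is small enough, this gives

$$\|K\|_{\rm op}\ge c\,\delta\beta^3\,d^2/n. \tag{2}$$

On the other hand, the Lipschitz condition bounds the trace:

$$\operatorname{tr}K=\frac1{4d}\sum_{p,q}\|h(g^{-1}p)-h(g^{-1}q)\|^2\le\frac1{4d}\sum_{p,q}\|p-q\|^2=2d. \tag{3}$$

### 4.2 Permuting the probes destroys the alignment

Let $\pi$ be a uniformly random signed permutation matrix of determinant one. The centered RSM $K_\pi$ of $(\pi g)\cdot h$ is $K$ with its rows and columns permuted. Let $\bar K=\mathbb E_\pi K_\pi$.

These matrices $\pi$ act transitively on probes, and on ordered pairs of orthogonal probes. Thus $\bar K(p,q)$ depends only on $p^\top q$. Consequently, $\bar K$ acts as a scalar on the $d$-dimensional space of odd functions of the probes. It also acts as a scalar on the $(d-1)$-dimensional space of even functions with sum zero, and it annihilates constants. Since $\bar K$ is positive semidefinite, (3) gives

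$$\|\bar K\|_{\rm op}\le3,\qquad\|\bar K\|_F^2\le6d.$$

Averaging over a group is an orthogonal projection, so

$$\mathbb E_\pi\,\mathrm{CKA}_\square(g\cdot h,\ \pi g\cdot h)=\frac{\|\bar K\|_F^2}{\|K\|_F^2}=\left(1+\frac{\|K-\bar K\|_F^2}{\|\bar K\|_F^2}\right)^{-1}.$$

By (2), for small enough $c_\alpha$ we have $\|K-\bar K\|_F\ge\|K\|_{\rm op}-3\ge c\delta\beta^3d^2/n$. This proves the first claim of Theorem 1.

For any other gauge $g'$ with centered RSM $K'\neq0$, the same averaging gives

$$\mathbb E_\pi\,\mathrm{CKA}_\square(g\cdot h,\ \pi g'\cdot h)=\frac{\langle\bar K,K'\rangle_F}{\|K\|_F\|K'\|_F}\le\frac{\|\bar K\|_F}{\|K\|_F}.$$

If $g'$ is uniformly distributed, then so is $\pi g'$. This proves the second claim. ∎

### 4.3 Neither hypothesis can be dropped

The linear code $h(x)=x$ has a gauge-invariant RSM with $d$ neurons, so nonlinearity is needed.

Some regularity is also needed. Let $\chi(x)$ be the sign of the first nonzero coordinate of $x$, and let $h(x)=(x,\chi(x)x)$. This discontinuous code has $2d$ neurons and $\sigma^2\ge1-1/d$. Its uncentered RSM is $(1+\chi(x)\chi(y))\,x^\top y$, which equals $2I$ on the cardinal probes in every gauge.

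## 5 Random codes attain the threshold

We first show that reflection-symmetric codes attain the threshold. A single code works for all mean-zero probe sets, including sets chosen with knowledge of its weights.

**Theorem 2.** *For every even $n\ge2d$ there is a code $h_U$ with $n$ neurons such that $\Delta(h_U)\le C\sqrt{d/n}$ and, for every distribution $\nu$ on $\mathbb S$ with mean zero,*

$$\mathcal A_\nu(h_U)\ge\frac1{1+C\left(d^{3/2}/n+d^3/n^2\right)}.$$

For $2d\le n\le d^{3/2}$, Theorems 1 and 2 show that the best reflection-symmetric code has $\mathcal A_\square=\Theta(n^2/d^3)$. In this range, no mean-zero probe set makes the codes of Theorem 2 look worse than the cardinal probes do, beyond a constant factor.

If $d\ll n\ll d^{3/2}$, these codes satisfy both $\Delta\to0$ and $\mathcal A_\square\to0$. Their responses have unit norm, so $\Delta$ measures changes in cosine similarity.

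On the cardinal probes, quadratic codes match Theorem 1 above the threshold as well.

**Theorem 3.** *There is an absolute constant $\alpha_0>0$ such that, whenever $2d\le n\le d^2$, some $\alpha_0$-nonlinear code with $n$ neurons satisfies*

$$\mathcal A_\square(h)\ge\frac1{1+Cd^3/n^2}.$$

Thus, for fixed $\alpha\le\alpha_0$ and $2d\le n\le c_\alpha d^2$,

$$\sup_{h\ \alpha\text{-nonlinear}}\mathcal A_\square(h)=\frac1{1+\Theta_\alpha(d^3/n^2)}.$$

Both proofs begin with the same reduction. Suppose that, up to scaling and an affine isometry, $h(x)=(x,q(x))$. Put

$$Q_g(x,y)=q(g^{-1}x)^\top q(g^{-1}y),\qquad s=\|\mathbb E_\nu xx^\top\|_F=\|x^\top y\|_\nu\in[d^{-1/2},1].$$

If $\nu$ has mean zero, the centered RSM $K_g$ is $x^\top y$ plus the doubly centered version of $Q_g$. Both terms are positive semidefinite kernels, so $\langle K_g,K_{g'}\rangle_\nu\ge s^2$. Double centering is a contraction, and $\|K\|\|K'\|\le\langle K,K'\rangle+\frac12\|K-K'\|^2$. Therefore

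$$\frac1{\mathrm{CKA}_\nu(g\cdot h,\ g'\cdot h)}\le1+\frac{\|Q_g-Q_{g'}\|_\nu^2}{2s^2}. \tag{4}$$

We bound the numerator in Appendices C and D.

## 6 Discussion

The cost of gauge invariance depends on how invariance is measured. Order $d$ neurons suffice to stabilize every RSM entry to a fixed accuracy. Order $d^{3/2}$ neurons are needed, and suffice, to stabilize CKA on the cardinal probes at a fixed level of nonlinearity. Exact invariance of the full RSM costs order $d^2$. Indeed, by the characterization of Pashakhanloo & Zavatone-Veth (2026), the tuning curves must then span a rotation-invariant space. For a continuous non-affine code, that space contains all spherical harmonics of some degree at least two, so $n\ge(d-1)(d+2)/2$.

The sensitivity of CKA to leading principal components is well known (Ding et al., 2021), and Davari et al. (2023) manipulated CKA by translating subsets of responses. Braun et al. (2025) and Theiss et al. (2026) changed RSMs through function-preserving reparameterizations. Theorem 1 permits only a rotation of the stimuli, and applies however the code was designed. Kang et al. (2025) studied how random neuron sampling lowers CKA on a fixed stimulus set. Our lower bound does not assume random neurons, and our upper bounds are uniform over gauges.

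The entrywise estimate in Theorem 2 is of a familiar kind for random features (Rahimi & Recht, 2007; Sriperumbudur & Szabó, 2015). Inserted into (4), it would require $n\gg d^2$. The improvement to $d^{3/2}$ comes from showing that a dispersed probe set cannot make most entries attain their worst errors together.

Lemma 1 is related to work on multiple peaks of Gaussian fields (Chatterjee, 2008; Ding et al., 2015) and on spherical spin glasses (Subag, 2021). The former concerns weakly correlated sites, and the latter concerns isotropic fields. We need exactly orthogonal inputs for a field with no symmetry.

Our results have several limits. They concern the worst gauge, and do not show that learning or drift reaches it. The constant $c_\alpha$ is small and deteriorates as $\alpha\to0$. For ReLU codes above the threshold, our bounds leave the best value of $1-\mathcal A_\square$ between order $d^3/n^2$ and order $d^{3/2}/n$. Finally, Theorem 2 rules out exponential scaling for hemispherical receptive fields only. Caps of any fixed smaller radius require exponentially many neurons just to cover the sphere.

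## Appendix A. Standard inequalities

We use the following facts. The first is in Bakry et al. (2014), and the others are in Vershynin (2018).

- **Poincaré.** For standard Gaussian $Z$, $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$. A 1-Lipschitz function on $\mathbb S$ has variance at most $1/(d-1)$.
- **Nets.** The unit ball or sphere of an $m$-dimensional normed space has a $t$-net of size at most $(1+2/t)^m$.
- **Dudley.** For standard Gaussian $w$, $\mathbb E\sup_{y\in T}w^\top y\le C\int_0^{\operatorname{diam}T}\sqrt{\log\mathcal N(T,t)}\,dt$, where $\mathcal N$ is the covering number.
- **Bernstein.** An average of $N$ i.i.d. variables with subexponential norm at most $\kappa$ is within $C\kappa(\sqrt{t/N}+t/N)$ of its mean, with probability at least $1-2e^{-t}$.
- **Hanson–Wright.** If $\xi$ has independent centered entries with subgaussian norm at most $\kappa$, then $\xi^\top M\xi-\mathbb E\xi^\top M\xi$ has subexponential norm at most $C\kappa^2\|M\|_F$.
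- **Sample covariance.** An $N\times d$ standard Gaussian matrix $G$ with $N\ge d$ satisfies $\|G^\top G/N-I\|_{\rm op}\le C\sqrt{d/N}$ with probability at least $0.9$.

## Appendix B. Proof of Lemma 1

We couple a Gaussian neural direction $w$ to two inputs that it separates. We then show that these inputs lie close to $F^\perp$, even if $F$ depends on $w$.

### B.1 The smoothed Jacobian

Put $\tau=\beta/2$. Let $a\sim N(0,(1-\tau)I_d)$, $Z\sim N(0,I_d)$ and $w\sim N(0,I_n)$ be independent. The map $m(a)=\mathbb E_Z\phi(a+\sqrt\tau Z)$ has Jacobian

$$J(a)=\mathbb E_Z D\phi(a+\sqrt\tau Z)=\tau^{-1/2}\,\mathbb E_Z\big[\phi(a+\sqrt\tau Z)Z^\top\big]. \tag{5}$$

It satisfies

$$\|J\|_{\rm op}\le1,\qquad \mathbb EJ=0,\qquad \|J(a)-J(a')\|_F\le\frac{\|a-a'\|}{\sqrt\tau},\qquad \mathbb E\|J\|_F^2\ge\frac{\beta d}2. \tag{6}$$

The first property holds because $\phi$ is 1-Lipschitz. The second holds because $\mathbb ED\phi(X)=\mathbb E\phi(X)X^\top$. The third is Bessel's inequality applied to the last expression in (5). The fourth follows from the law of total variance and Poincaré's inequality:

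$$\beta d\le\mathbb E\|m(a)\|^2+\mathbb E\|\phi(a+\sqrt\tau Z)-m(a)\|^2\le\mathbb E\|J\|_F^2+\tau d .$$

### B.2 A coupling

Writing $J=J(a)$, define

$$X^\pm=a+\sqrt\tau\,\Big(\pm J^\top w+(I-J^\top J)^{1/2}Z\Big).$$

Given $a$, each $X^\pm$ has law $N(a,\tau I)$. In particular, each is marginally standard Gaussian.

Given $a$, the pair $(w,X^\pm)$ is jointly Gaussian, and $\mathbb E[w\mid a,X^\pm]=\pm\tau^{-1/2}J(X^\pm-a)$. By (5), it follows that $\mathbb E[w^\top\phi(X^\pm)\mid a]=\pm\sqrt\tau\|J\|_F^2$. Hence

$$\mathbb E\,w^\top\big(\phi(X^+)-\phi(X^-)\big)\ge\beta\sqrt\tau\,d. \tag{7}$$

### B.3 The coupled inputs have small projection on $F$

Let $F=F(w)$ be any measurable choice of subspace of dimension at most $\delta d$, and let $P$ be its orthogonal projector. Put $S=\mathbb E_a[J^\top ww^\top J]$. Then

$$\mathbb E_a\|PJ^\top w\|^2=\operatorname{tr}(PS)\le\sqrt{\delta d}\,\|S\|_F .$$

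Let $J'=J(a')$ for an independent copy $a'$ of $a$. The Gaussian fourth-moment formula gives

$$\mathbb E\|S\|_F^2=\mathbb E(w^\top JJ'^\top w)^2\le\mathbb E\langle J,J'\rangle_F^2+2\,\mathbb E\|JJ'^\top\|_F^2 .$$

The last term is at most $2d$. For fixed $a'$, (6) shows that $a\mapsto\langle J(a),J'\rangle_F$ has mean zero and is $\sqrt{d/\tau}$-Lipschitz. Its second moment is therefore at most $d/\tau$. Thus $\mathbb E\|S\|_F^2\le2d/\tau$, and

$$\tau\,\mathbb E\|PJ^\top w\|^2\le\sqrt{2\tau\delta}\;d\le\sqrt\delta\,d .$$

Since $P$ is independent of $(a,Z)$, the projections of the other two terms of $X^\pm$ each have second moment at most $\delta d$. Hence $\mathbb E\|PX^\pm\|^2\le9\sqrt\delta\,d$.

Let $x^\pm$ be a nearest point to $X^\pm/\sqrt d$ in $\mathbb S\cap F^\perp$. Then

$$\|X^\pm-\sqrt d\,x^\pm\|\le2\|PX^\pm\|+\big|\|X^\pm\|-\sqrt d\big| .$$

The last term has second moment at most 2. As $d\ge1/\delta$, we conclude that

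$$\mathbb E\|X^\pm-\sqrt d\,x^\pm\|^2\le\rho^2d,\qquad\rho:=8\delta^{1/4}. \tag{8}$$

We will take $\delta$ small enough that $\rho\le1$.

### B.4 Moving into $F^\perp$ preserves the separation

Define

$$\omega(w)=\sup\big\{w^\top(\phi(y)-\phi(y')):\ \|y\|,\|y'\|\le1,\ \|y-y'\|\le\rho\big\}.$$

The differences $\phi(y)-\phi(y')$ lie in the ball of radius $\rho$. For $t\le2$, they can be covered by $(C/t)^{2d}$ balls of radius $t$. Dudley's inequality bounds $\mathbb E\omega$, and Poincaré's inequality gives $\operatorname{Var}\omega\le\rho^2$. Together these yield

$$(\mathbb E\omega^2)^{1/2}\le C\rho\sqrt{d\log(e/\rho)} .$$

For any $y,y'\in\mathbb R^d$, put $R=\max(\|y\|,\|y'\|)$, and divide the segment between them into pieces of length at most $\rho R$. Homogeneity gives

$$|w^\top(\phi(y)-\phi(y'))|\le\omega(w)\big(R+\|y-y'\|/\rho\big).$$

Take $y=X^\pm$ and $y'=\sqrt d\,x^\pm$. By (8), the last factor has second moment at most $9d$. Cauchy–Schwarz then gives

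$$\mathbb E\big|w^\top\big(\phi(X^\pm)-\sqrt d\,\phi(x^\pm)\big)\big|\le C\rho\sqrt{\log(e/\rho)}\;d .$$

Choose $\delta=\delta(\beta)$ so that the right side is at most $\beta\sqrt\tau\,d/4$. By (7),

$$\mathbb E\operatorname*{osc}_{\mathbb S\cap F(w)^\perp}w^\top\phi\ \ge\ \mathbb E\,w^\top\big(\phi(x^+)-\phi(x^-)\big)\ \ge\ \tfrac12\beta\sqrt{\tau d}.$$

Let $\Omega(w)$ be the minimum of this oscillation over all $F$ of dimension at most $\delta d$. The oscillation is continuous in $(w,F)$. We can therefore select $F(w)$ measurably from a countable dense family so as to come arbitrarily close to the minimum. Hence $\mathbb E\Omega(w)\ge\frac12\beta\sqrt{\tau d}$.

Finally, $\Omega$ is positively homogeneous and $\mathbb E\|w\|\le\sqrt n$. Since $\frac12\beta\sqrt\tau>\frac13\beta^{3/2}$, some unit vector $v$ has $\Omega(v)\ge\frac13\beta^{3/2}\sqrt{d/n}$. ∎

## Appendix C. Proof of Theorem 2

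Write $n=2N$. If $N\le C_0d$ for a fixed constant $C_0$, any $U$ works. Indeed, $\Delta\le1$, and (4) with $q(x)=|Ux|$ gives $1/\mathrm{CKA}\le1+d/2$. We therefore assume $N\ge C_0d$ with $C_0$ large.

Let $u,u_1,\dots,u_N$ be independent standard Gaussian vectors in $\mathbb R^d$. For functions $\psi,\chi$ of $u$, put

$$\bar\psi=\frac1N\sum_i\psi(u_i),\qquad D(\psi,\chi)=\frac1N\sum_i\psi(u_i)\chi(u_i)-\mathbb E\,\psi(u)\chi(u).$$

### C.1 Finite families of features

**Lemma 2.** *Let $\mathcal F$ be a finite family of centered functions of $u$, with subgaussian norms bounded by an absolute constant. Suppose each $\psi\in\mathcal F$ depends only on $P_\psi u$, where $P_\psi$ is an orthogonal projector of rank one or two. Let $H\ge\max(d,\log|\mathcal F|)$. With probability at least $1-e^{-H}$, the following hold.*

*(a) For all $\psi,\chi\in\mathcal F$, both $|\bar\psi|$ and $|D(\psi,\chi)|$ are at most $C(\sqrt{H/N}+H/N)$.*

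*(b) For every distribution $\lambda$ on $\mathcal F$, with $s_\lambda=\|\mathbb E_\lambda P_\psi\|_F$,*

$$\mathbb E_{\lambda\times\lambda}D(\psi,\chi)^2\le C\big(Hs_\lambda/N+H^2/N^2\big).$$

*Proof.* Part (a) follows from Bernstein's inequality and a union bound.

For (b), call a tuple $(\psi_1,\dots,\psi_k)$, with $k\ge2$ and projectors $P_i$, *spread* if $\sum_{i\ne j}\operatorname{tr}(P_iP_j)\le\frac14$.

Fix a spread tuple, and list the coordinates of $u$ in orthonormal bases of the ranges of the $P_i$. They form a Gaussian vector with covariance $I+E$, where $\|E\|_F^2\le\frac14$. This covariance is nonsingular, so $k\le d$. The density of this vector relative to the standard Gaussian has second moment $\det(I-E^2)^{-1/2}\le2$.

Let $M$ be a $k\times k$ matrix with zero diagonal and $\|M\|_F\le1$. Under the standard Gaussian law the $\psi_i$ are independent, so Hanson–Wright shows that $\sum M_{ij}\psi_i\psi_j$ has subexponential norm at most $C$. By Cauchy–Schwarz, an event of probability $p$ under that law has probability at most $\sqrt{2p}$ under the true law. The subexponential bound therefore holds under the true law too.

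Apply Bernstein's inequality with $t=CkH$. Take a union bound over $k$, over the at most $|\mathcal F|^k$ spread tuples, and over a $\frac12$-net of at most $5^{k^2}\le5^{kH}$ matrices $M$. With the required probability, every spread tuple satisfies

$$\sum_{i\ne j}D(\psi_i,\psi_j)^2\le C\big(kH/N+k^2H^2/N^2\big). \tag{9}$$

Now fix $u_1,\dots,u_N$ satisfying (a) and (9). Given $\lambda$, draw $\psi_1,\dots,\psi_k$ independently from it, where $k=\max\big(2,\lfloor1/(100s_\lambda)\rfloor\big)$. Let $\mathcal E$ be the event $\operatorname{tr}(P_1P_2)\le\frac1{16}$. Since $\mathbb E\operatorname{tr}(P_1P_2)=s_\lambda^2$, its complement has probability at most $16s_\lambda^2$.

Given $\psi_1,\psi_2$, consider the terms of $\sum_{i\ne j}\operatorname{tr}(P_iP_j)$ other than $(1,2)$ and $(2,1)$. Their total expectation is at most

$$4\sqrt2\,(k-2)s_\lambda+(k-2)^2s_\lambda^2\le\tfrac1{16}.$$

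By Markov's inequality, on $\mathcal E$ the tuple is spread with conditional probability at least $\frac12$. Exchangeability and (9) then give

$$\tfrac12k(k-1)\,\mathbb E\big[D(\psi_1,\psi_2)^2\mathbf 1_{\mathcal E}\big]\le C\big(kH/N+k^2H^2/N^2\big).$$

Because $1/k\le200s_\lambda$, this is the claimed bound on $\mathcal E$. By (a), the complement contributes at most $Cs_\lambda^2(H/N+H^2/N^2)$. Since $s_\lambda\le\sqrt2$, part (b) follows. ∎

### C.2 Passing to all stimuli

Let $\mu=\sqrt{2/\pi}$ and $z_x(u)=|u^\top x|-\mu\|x\|$. We claim that the following hold with probability at least $0.9$. First,

$$\sup_{x\in\mathbb S}|\bar z_x|+\sup_{x,y\in\mathbb S}|D(z_x,z_y)|\le C\sqrt{d/N}. \tag{10}$$

Second, for every distribution $\nu$ on $\mathbb S$, with $s=\|\mathbb E_\nu xx^\top\|_F$,

$$\|D(z_x,z_y)\|_\nu\le C\big(\sqrt{ds/N}+d/N\big). \tag{11}$$

We use chaining with randomized rounding, a device also used by Alon & Klartag (2017). For $l\ge4$, round $x\in\mathbb S$ to a point $x_l$ of the grid $2^{-l}d^{-1/2}(\mathbb Z+\frac12)^d$. Each coordinate is rounded without bias to one of its two adjacent grid values, independently across coordinates and levels. Then

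$$\|x_l-x\|\le2^{-l},\qquad\operatorname{Cov}(x_l\mid x)\preceq\frac{4^{-l}}{4d}I,\qquad2^{-l-1}\le\|x_l-x_{l-1}\|\le3\cdot2^{-l}\quad(l\ge5).$$

The lower bound holds because coordinates in consecutive grids differ by at least half the finer spacing.

Set $\psi_{4,x}=16z_{x_4}$ and $\psi_{l,x}=2^l(z_{x_l}-z_{x_{l-1}})$ for $l\ge5$, so that

$$z_x=\sum_{l\ge4}2^{-l}\psi_{l,x}.$$

These functions are centered. They have bounded subgaussian norm because $\big||u^\top y|-|u^\top y'|\big|\le|u^\top(y-y')|$. Let $P_{l,x}$ project onto $\operatorname{span}(x_l,x_{l-1})$, or onto $\operatorname{span}(x_4)$ when $l=4$.

By a volume bound, the family $\mathcal F_l$ of all such functions up to level $l$ has $\log|\mathcal F_l|\le Cld$. With probability at least $0.9$, the conclusions of Lemma 2 hold for all these families at once, with $H=Cld$.

We next check that, for $x\sim\nu$,

$$\|\mathbb EP_{l,x}\|_F\le Cs. \tag{12}$$

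Let $p$ and $e$ be the unit vectors along $x_l$ and $x_l-x_{l-1}$. The rounding estimates give

$$\mathbb E[pp^\top\mid x]\preceq2(xx^\top+I/d),\qquad\mathbb E[ee^\top\mid x]\preceq5I/d .$$

For $l\ge5$, it follows that $|x^\top e|\le\frac14$ except with probability at most $80/d$. On that event, $|p^\top e|\le\frac12$, and so $P_{l,x}\preceq2(pp^\top+ee^\top)$. For $l=4$ we simply have $P_{4,x}=pp^\top$. The Frobenius norm is monotone on positive semidefinite matrices, so

$$\|\mathbb EP_{l,x}\|_F\le4s+14/\sqrt d+80\sqrt2/d .$$

This proves (12), because $s\ge d^{-1/2}$.

Now expand

$$D(z_x,z_y)=\sum_{l,m\ge4}2^{-l-m}D(\psi_{l,x},\psi_{m,y}).$$

Summing the bounds in Lemma 2(a), here and in the expansion of $\bar z_x$, proves (10).

For (11), draw $x,y\sim\nu$ and their roundings independently. Apply Lemma 2(b) in $\mathcal F_{\max(l,m)}$ to the equal mixture $\lambda$ of the laws of $\psi_{l,x}$ and $\psi_{m,y}$. Their joint law is at most $4\lambda\times\lambda$, and $s_\lambda\le Cs$ by (12). Thus $D(\psi_{l,x},\psi_{m,y})$ has $L^2$ norm at most $C\max(l,m)(\sqrt{ds/N}+d/N)$. Minkowski's inequality proves (11).

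### C.3 Enforcing exact reconstruction

Let $G$ have rows $u_i^\top$, and put

$$T=(G^\top G/N)^{-1/2},\qquad U=GT/\sqrt N,\qquad\theta=\sqrt{d/N}.$$

Then $U^\top U=I$. With positive probability, (10) and (11) hold and $\|T-I\|_{\rm op}\le C\theta\le\frac12$. Fix such a $G$.

Write $t_x=\|Tx\|=1+O(\theta)$ and $\hat x=Tx/t_x$. Constant shifts do not affect CKA, so in (4) we may take $q(x)=|Ux|-\mu\mathbf 1/\sqrt N$. Its coordinates are

$$q_i(x)=N^{-1/2}\big(t_x\,z_{\hat x}(u_i)+\mu(t_x-1)\big).$$

For unit vectors $x,y$, the arc-cosine formula (Cho & Saul, 2009) gives $\mathbb E\,z_xz_y=\xi(x^\top y)$, where

$$\xi(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t-1\big).$$

In particular, $\xi(0)=0$ and $|\xi'(t)|\le|t|$. Expanding the inner product and using (10), we find

$$q(x)^\top q(y)=t_xt_y\big[\xi(\hat x^\top\hat y)+D(z_{\hat x},z_{\hat y})\big]+O(\theta^2).$$

Since $\hat x^\top\hat y=x^\top y+O(\theta)$, this implies

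$$\big|q(x)^\top q(y)-\xi(x^\top y)\big|\le C\big(|D(z_{\hat x},z_{\hat y})|+\theta|x^\top y|+\theta^2\big). \tag{13}$$

We have $\mathbb E\hat x\hat x^\top\preceq4T(\mathbb Exx^\top)T$, so $\|\mathbb E\hat x\hat x^\top\|_F\le9s$. By (11), applied to the law of $\hat x$, the right side of (13) has $L^2(\nu\times\nu)$ norm at most $C(\sqrt{ds/N}+d/N)$.

Both $s$ and $\xi(x^\top y)$ are unchanged by rotations. Hence $\|Q_g-Q_{g'}\|_\nu\le C(\sqrt{ds/N}+d/N)$ for all $g,g'$. For mean-zero $\nu$, (4) now gives

$$\frac1{\mathcal A_\nu(h_U)}\le1+C\Big(\frac d{Ns}+\frac{d^2}{N^2s^2}\Big)\le1+C\Big(\frac{d^{3/2}}n+\frac{d^3}{n^2}\Big).$$

Finally, (10) gives $\mathbf 1^\top q(x)/\sqrt N=O(\theta)$. Together with (1), (10) and (13), this shows that, uniformly in $x,y$,

$$h_U(x)^\top h_U(y)=\tfrac12\big(x^\top y+\xi(x^\top y)+\mu^2\big)+O(\theta).$$

Thus $\Delta(h_U)\le C\sqrt{d/n}$. ∎

## Appendix D. Proof of Theorem 3

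Put $N=n-d$, so that $N\ge\max(d,n/2)$. Let $\Gamma_1,\dots,\Gamma_N$ be independent $d\times d$ standard Gaussian matrices, and define

$$h(x)=(x,q(x)),\qquad q_i(x)=x^\top\Gamma_ix/\sqrt N .$$

We use a net argument of the kind familiar from low-rank matrix recovery (Candès & Plan, 2011).

Fix $k\in\{1,d\}$. Let $X,X',Y,Y'\in\mathbb R^{d\times k}$ have operator norm at most one, with columns $x_j,x_j',y_j,y_j'$. Let $M\in\mathbb R^{k\times k}$ have $\|M\|_F\le1$. Set

$$b_i=\sum_{j,l}M_{jl}\,(x_j^\top\Gamma_ix'_j)(y_l^\top\Gamma_iy'_l),\qquad\mathcal B=\frac1N\sum_i(b_i-\mathbb Eb_i).$$

The map $\Gamma\mapsto\operatorname{diag}(X^\top\Gamma X')$ is a contraction from Frobenius to Euclidean norm. Thus $b_i$ is a Gaussian quadratic form whose matrix has Frobenius norm at most one. By Hanson–Wright, $b_i-\mathbb Eb_i$ has subexponential norm at most $C$.

The quantity $\mathcal B$ is linear in each of its five arguments. The supremum of $|\mathcal B|$ is therefore at most twice its maximum over $\frac1{10}$-nets of the five unit balls. These nets give at most $21^{5kd}$ combinations. By Bernstein's inequality, with probability at least $0.9$,

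$$\sup|\mathcal B|\le C\big(\sqrt{kd/N}+kd/N\big). \tag{14}$$

**Lipschitz constant.** With $k=1$, (14) gives $\frac1N\sum_i(x^\top\Gamma_ix')^2\le C$ for all unit vectors $x,x'$. Since $x^\top\Gamma x-y^\top\Gamma y=(x-y)^\top\Gamma x+y^\top\Gamma(x-y)$, the code is $C$-Lipschitz.

**Nonlinearity.** The map $q$ is even, so $\sigma(h)^2$ is its total variance. For uniform $x\in\mathbb S$,

$$\operatorname{Var}(x^\top\Gamma x)=\frac{2\|\Gamma^\circ\|_F^2}{d(d+2)},$$

where $\Gamma^\circ$ is the traceless symmetric part of $\Gamma$. Hence $\sigma(h)^2$ is distributed as $\frac{d-1}d\,\chi_m^2/m$, with $m=N(d-1)(d+2)/2\ge36$. By Chebyshev's inequality, it is at least $\frac14$ with probability at least $\frac78$.

**Alignment.** Take $k=d$ and $X=X'=Y=Y'=g^{-1}$, and use $\mathbb E(x^\top\Gamma x)(y^\top\Gamma y)=(x^\top y)^2$. Then (14) shows that, for every $g$, the matrix $(Q_g(e_j,e_l))_{j,l}$ is within $C(d/\sqrt N+d^2/N)$ of $I_d$ in Frobenius norm. Since $q$ is even,

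$$\|Q_g-Q_{g'}\|_\square\le C\big(1/\sqrt N+d/N\big).$$

With $s^2=1/d$ and $n\le d^2$, (4) gives

$$\frac1{\mathcal A_\square(h)}\le1+C\Big(\frac dN+\frac{d^3}{N^2}\Big)\le1+C\,\frac{d^3}{n^2}.$$

The three events hold together with positive probability, which proves the theorem. ∎
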